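# Small ball probabilities and speeds of convergence in the invariance principles for empirical processes

Claude

*Autonomous unpublished manuscript*

SUMMARY. — Entropy conditions on a class of functions give upper bounds for the speed at which the empirical brownian bridge can be coupled with its gaussian limit. We ask which property of the class decides this speed. We consider regular speeds $a(n)$, either of power type with exponent less than $1/6$ or of logarithmic type. For a countable uniformly bounded class, the speed $a(n)$ holds uniformly over all laws if and only if the limiting processes lie, uniformly over all laws, in a ball of radius $O(a(n))$ with probability at least $e^{-n}$. The strong invariance principle then holds with the same speed. No logarithmic factor is lost. The direct half extends to envelopes in $\mathscr L^{2+\delta}(P)$, $0<\delta\le1$, for logarithmic speeds and for power exponents less than $\delta/(4+2\delta)$. This last bound cannot be raised.

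*Key-words and phrases:* Invariance principles, empirical processes, small ball probabilities, partial colorings.

TABLE OF CONTENTS

1. Introduction
2. Small balls and entropy
3. Invariance principles with exact speeds
4. Coupling by partial colorings
5. Proof of the direct theorem
6. Proof of the converse

## 1. INTRODUCTION

1.1. GENERALITIES. — Let $\mathscr F$ be a countable class of measurable functions on $(X,\mathscr X)$, with a finite measurable envelope $F$. The observations $x_1,x_2,\dots$ are independent with law $P$. They are defined on a space $\Omega$ which also carries an independent uniform variable. We set
$$X_j=\delta_{x_j}-P,\qquad \nu_n=n^{-1/2}(X_1+\dots+X_n).$$
We write $P_n$ for the empirical measure, $\|\cdot\|_{\mathscr F}$ for the uniform norm over $\mathscr F$, and $Lx$ for $\max(1,\log x)$.

The brownian bridge $G_P$ and the Wiener process $W_P$ are the centered gaussian processes with covariances $P(ff')-P(f)P(f')$ and $P(ff')$. One may take $W_P=G_P+gP$, with $g$ an independent standard normal variable.

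A weak invariance principle with speed $a(n)$ is a coupling, for each $n$, under which $\|\nu_n-G_P\|_{\mathscr F}$ is of order $a(n)$. A strong one provides a single sequence of independent bridges $Y_j$ such that $\|\sum_{j\le n}(X_j-Y_j)\|_{\mathscr F}=O(\sqrt n\,a(n))$ almost surely.

1.2. THE KNOWN SPEEDS. — Let $N(\varepsilon)$ be the uniform $L^2$ packing number of $\mathscr F$.

1.2.1. Massart [15], improving on Dudley and Philipp [7], assumes $P(F^{2+\delta})<\infty$. If $N(\varepsilon)$ is of order $\varepsilon^{-2d}$, he obtains every weak exponent below $\gamma=\delta/(8+2d(4+\delta))$ and every strong exponent below $\gamma/(2+2\gamma)$. If $\log N(\varepsilon)$ is of order $\varepsilon^{-\zeta}$, $\zeta<2$, his weak speed is a power of $Ln$, and the exponent is halved in the strong principle.

1.2.2. For uniformly bounded classes, Berthet and Mason [3] improve both weak speeds. In the second case they reach $(Ln)^{1/2-1/\zeta}$ under a bracketing condition. Their strong speeds are again slower than their weak ones. See [4] for recent work based on vector couplings.

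1.2.3. Hungarian constructions do better when $\mathscr F$ is suitably regular with respect to $P$: see Massart [16], Koltchinskii [10], Rio [17], and Cattaneo and Yu [5]. Beck [2] gives lower bounds for euclidean balls. For smoothness classes and regular densities, exact speeds at fixed $n$ appear in [23].

1.2.4. Giné and Zinn [9] show that the uniformity in $P$ of the central limit theorem can be read on the gaussian processes alone. Their criterion is qualitative.

1.3. THE QUESTION. — The results in 1.2.1 and 1.2.2 cannot identify the speed of a given class. Passing to the convex hull leaves $\|\cdot\|_{\mathscr F}$ unchanged, yet it can move a class from the first case of 1.2.1 to the second. What, then, does the speed depend on? And is the loss between the weak and the strong principle, discussed in section 6 of [15], a real one?

We answer for uniformly bounded classes, uniformly in $P$, and for the speeds defined in 2.1, which include the orders of magnitude in 1.2.1. The speed at sample size $n$ is governed by the radius of the balls of gaussian measure $e^{-n}$, and nothing is lost in the strong principle. This is a quantitative form of 1.2.4. The statements are in section 3.

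## 2. SMALL BALLS AND ENTROPY

Let $\mathscr A(X)$ be the set of laws with finite support. As in [15], $N_F^{(2)}(\varepsilon,\mathscr F)$ is the supremum over $Q\in\mathscr A(X)$ of the cardinalities of the subsets of $\mathscr F$ that are $\varepsilon Q(F^2)^{1/2}$-separated in $L^2(Q)$.

2.1. DEFINITIONS. — The *small ball radius* $s_F(k,\mathscr F)$ is the least $s\in[0,\infty]$ such that
$$\Pr\big(\|W_Q\|_{\mathscr F}\le s\,Q(F^2)^{1/2}\big)\ge e^{-k}\quad\text{for every }Q\in\mathscr A(X).$$

A *speed* is a nonincreasing function $a:[1,\infty[\,\to\,]0,1]$, with $a(1)=1$, of one of the following types.

*a) Power type.* For some $0<\alpha'\le\alpha<1/6$, the function $t^{\alpha'}a(t)$ is nonincreasing and $t^{\alpha}a(t)$ is nondecreasing.

*b) Logarithmic type.* The ratio $a(t)/a(t^2)$ is bounded.

Our basic condition is that, for some constant $A$,
$$s_F(k,\mathscr F)\le A\,a(k)\quad\text{for all }k\ge1.\tag{S}$$

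The positive constants $K,c$ may change from line to line. They depend only on the speed, on $\delta$ and on the constants in the hypotheses, unless further arguments are shown.

We put $a(t)=t^{-1/6}$ for $t<1$. In case *b)*, repeated squaring gives $a(u)\le K(\log t/\log u)^K a(t)$ for $2\le u\le t$, and in particular $a(t)\ge c(Lt)^{-K}$. So in both cases
$$a(\theta t)\le K\theta^{-1/6}a(t)\qquad(0<\theta\le1,\ t>0).\tag{2.1.1}$$

2.2. GAUSSIAN TOOLS. — Let $g$ be a standard gaussian vector in $\mathbb R^m$, with law $\Gamma$. Let $B,B'$ be closed symmetric convex sets. We use the following facts (see [12], and [18] for the second).

2.2.1. (Cameron–Martin, Anderson.) $e^{-|h|^2/2}\,\Gamma(B)\le\Gamma(B+h)\le\Gamma(B)$.

2.2.2. (Royen.) $\Gamma(B\cap B')\ge\Gamma(B)\Gamma(B')$.

2.2.3. If $\Gamma(B)\ge e^{-k}$ with $k\ge1$, the euclidean distance from $g$ to $B$ exceeds $t$ with probability at most $e^{k-t^2/4}$. Its mean is therefore at most $K\sqrt k$.

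Gaussian norms have subgaussian tails, with constants controlled by any fixed quantile. Hence (S) implies, for all $k>0$,
$$\Pr\big(\|W_Q\|_{\mathscr F}\le Ka(k)Q(F^2)^{1/2}\big)\ge e^{-k},\qquad E\|W_Q\|_{\mathscr F}^3\le K\,Q(F^2)^{3/2}.\tag{2.2.4}$$
If $\mathscr F$ is finite, this holds for every finite measure $Q$ with $Q(F^2)<\infty$. Indeed the inequalities are homogeneous in $Q$, and by Carathéodory's theorem a finitely supported measure gives the same integrals to $F^2$ and to the products $ff'$.

2.3. LEMMA. — *Let $G$ be a centered gaussian vector in a finite dimensional normed space, with $\Pr(\|G\|\le r)\ge e^{-k}$ and $k\ge1$.*

*1°) There is a set $U$ of at most $e^{5k}$ points such that $\Pr(\operatorname{dist}(G,U)>3r)\le e^{-k}$.*

*2°) Let $\mathscr G$ be a set of linear forms $h$ of norm at most $2$, with $E\,h(G)^2\le\sigma^2$. Then*
$$\Pr\big(\|G\|_{\mathscr G}>2r+\sqrt{8k}\,\sigma\big)\le e^{-k},\qquad E\|G\|_{\mathscr G}\le2r+K\sqrt k\,\sigma .$$

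*Proof.* — Write $G=Mg$ with $M$ linear, and put $B=\{z:\|Mz\|\le r\}$. Then 2°) follows from 2.2.3.

For 1°), take a maximal family of disjoint translates $B+h$ with $|h|\le\sqrt{8k}$. By 2.2.1 it has at most $e^{5k}$ members. The corresponding sets $3B+h$ cover the $\sqrt{8k}$-neighbourhood of $B$, and 2.2.3 applies. ∎

2.4. LEMMA. — *Let $Y_1,\dots,Y_m$ be independent centered gaussian vectors in a finite dimensional normed space. Assume that every sum $Y$ of $l$ consecutive terms satisfies $\Pr(\|Y\|\le A\sqrt l\,a(k))\ge e^{-k}$ for all $k>0$. Then, for all $k>0$,*
$$\Pr\Big(\max_{l\le m}\|Y_1+\dots+Y_l\|\le K\sqrt m\,a(k)\Big)\ge e^{-k}.$$

*Proof.* — Let $2^{J-1}<m\le2^J$. For $0\le j\le J$, cut $\{1,\dots,m\}$ into at most $2^j$ dyadic intervals of length at most $2^{J-j}$. Apply the hypothesis to each of them with $k2^{-3j/2}/4$ in place of $k$.

By 2.2.2 all these events occur together with probability at least $\exp(-\frac k4\sum_j2^{-j/2})\ge e^{-k}$. An initial segment is a disjoint union of intervals, at most one from each generation. By 2.1.1 the maximum is then at most $K\sqrt m\,a(k)\sum_j2^{-j/2}2^{j/4}$. ∎

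*Small ball computations.* — If $N_F^{(2)}(\varepsilon,\mathscr F)\le A\varepsilon^{-D}$ for $\varepsilon\le1$, Talagrand's estimate ([22], see also [12]) bounds from below by $\exp(-K\varepsilon^{-D})$ the probability of the ball of radius $\varepsilon Q(F^2)^{1/2}$. Thus
$$s_F(k,\mathscr F)=O(k^{-1/D}).\tag{2.4.1}$$

If $\log N_F^{(2)}(\varepsilon,\mathscr F)\le A\varepsilon^{-\zeta}$ with $0<\zeta<2$, then
$$s_F(k,\mathscr F)=O\big((Lk)^{1/2-1/\zeta}\big).\tag{2.4.2}$$
To see this, normalize $Q(F^2)=1$ and take a net with at most $\sqrt k$ points and mesh $K(Lk)^{-1/\zeta}$. By Dudley's entropy bound, the oscillation off the net has the required order with probability $1/2$. Each point of the net satisfies $|W_Q(f)|\le1/k$ with probability at least $c/k$. We conclude by 2.2.2.

The entropy of the symmetric convex hull $\mathscr K$ of $\mathscr F$ gives more. The next argument is that of Kuelbs and Li [11] and Li and Linde [14]. We repeat it because we need constants uniform in $Q$.

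2.5. PROPOSITION. — *Let $a$ be of type a). Then* (S) *holds as soon as, for some $A$,*
$$\log N_F^{(2)}\big(A\,a(k)/\sqrt k,\ \mathscr K\big)\le k\quad\text{for all }k\ge1.\tag{E}$$

*Proof.* — Fix $Q$, normalize $Q(F^2)=1$, and work in the span of $\mathscr K$ in $L^2(Q)$. Let $B_2$ be its unit ball and $\mathscr K^\circ$ the polar of $\mathscr K$, so that $B_2\subset\mathscr K^\circ$. Let $r(k)$ be the least $r$ with $\Gamma(r\mathscr K^\circ)\ge e^{-k}$.

The duality theorem of Artstein, Milman and Szarek [1] states that covering numbers satisfy $\log N(B_2,C\varepsilon\mathscr K^\circ)\le C\log N(\mathscr K,\varepsilon B_2)$, with $C$ universal. So, for $k\ge1$, the ball $B_2$ is covered by at most $e^{k/4}$ translates of $Ka(k)k^{-1/2}\mathscr K^\circ$.

By 2.2.3, the set $r(2k)\mathscr K^\circ+4\sqrt k\,B_2$ has measure at least $1/2$. By 2.2.1, the set $(r(2k)+Ka(k))\mathscr K^\circ$ then has measure at least $\frac12e^{-k/4}\ge e^{-k}$. Hence $r(k)\le r(2k)+Ka(k)$. Since $r(k)\to0$, we get $r(k)\le K\sum_{j\ge0}a(2^jk)\le Ka(k)$. ∎

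## 3. INVARIANCE PRINCIPLES WITH EXACT SPEEDS

*Statements of the results.*

3.1. THEOREM. — *Let $\delta\in\,]0,1]$. Let $a$ be a speed of type a) with $\alpha<\delta/(4+2\delta)$, or a speed of type b). Assume* (S)*, and let $P(F^{2+\delta})\le1$.*

*1°) For every $n$ there are independent brownian bridges $Y_1,\dots,Y_n$ on $\Omega$ such that*
$$\Pr\Big(\max_{l\le n}\Big\|\sum_{j\le l}(X_j-Y_j)\Big\|_{\mathscr F}>K\sqrt n\,a(n)\Big)\le Kn^{-c}.\tag{3.1.1}$$
*The constants depend neither on $n$ nor on $P$.*

*2°) There is a sequence of independent brownian bridges on $\Omega$ such that*
$$\frac1{\sqrt n}\Big\|\sum_{j\le n}(X_j-Y_j)\Big\|_{\mathscr F}=O(a(n))\quad\text{a.s.}$$

3.2. THEOREM. — *Let $F=1$, and let $a$ be a speed of type a) or b). The following are equivalent.*

*i) There is a constant $A$ such that, for all $n$ and all $P\in\mathscr A(X)$, some coupling satisfies $\Pr(\|\nu_n-G_P\|_{\mathscr F}>A\,a(n))\le1/4$.*

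*ii) Inequality 3.1.1 can be achieved for all $n$ and all laws $P$, with constants depending on neither.*

*iii) $s_1(k,\mathscr F)=O(a(k))$ for $k\ge1$.*

*If $a$ is of type a), they are also equivalent to:*

*iv) The symmetric convex hull of $\mathscr F$ satisfies* (E).

*Comments.*

— Under the assumptions of 3.2, a weak speed valid uniformly in $P$ is also a strong speed. So neither of the two losses recalled in 1.2.1 occurs.

— The bound $\delta/(4+2\delta)$ in 3.1 cannot be raised, even for a single function. Conclusion 2°) with $a(n)=n^{-\alpha}$ gives $f(x_n)=O(n^{1/2-\alpha})$ a.s. By the Borel–Cantelli lemma, $f$ must then have a moment of order $1/(1/2-\alpha)$. Thus, under the moment assumption of [15], only the endpoint exponent is left out.

— For uniformly bounded classes, speeds $n^{-\alpha}$ with $\alpha\ge1/6$ do occur, and we do not characterize them. Nor do we treat speeds between the two types, such as $\exp(-\sqrt{Ln})$. The converse concerns the worst law; a particular $P$ may allow a faster speed.

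*Application to entropy classes.* — Let $P(F^{2+\delta})<\infty$; a rescaling reduces this to the assumption of 3.1. If $N_F^{(2)}(\varepsilon,\mathscr F)=O(\varepsilon^{-2d})$ with $d>1+2/\delta$, then 2.4.1 gives the strong speed $n^{-1/(2d)}$. For $\delta=1$, the exponent obtained in [15] is $1/(18+20d)$. Likewise 2.4.2 gives the strong speed $(Ln)^{1/2-1/\zeta}$. For convex classes, proposition 2.5 replaces $Ln$ by $n$.

3.3. COROLLARY. — *Let $\mathscr F$ be contained in a convex class $\mathscr C$ with envelope $F$ and $\log N_F^{(2)}(\varepsilon,\mathscr C)=O(\varepsilon^{-\zeta})$. Assume $P(F^{2+\delta})<\infty$ and $(2+\delta)/(1+\delta)<\zeta<2$, with $\delta\in\,]0,1]$. Then the strong invariance principle holds with speed $n^{1/2-1/\zeta}$.*

Indeed every element of $\mathscr K$ has the form $\lambda f-(1-\lambda)f'$ with $f,f'\in\mathscr C$ and $\lambda\in[0,1]$, so (E) holds.

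For the ball of $\beta$-hölderian functions on $[0,1]^d$, with $d/2<\beta<2d/3$, this gives the strong speed $n^{1/2-\beta/d}$ for every law $P$. By contrast, consider the functions $x\mapsto(Lj)^{-1/\zeta}x(j)$, $j\ge1$, on the space of sign sequences. Their entropy is also $O(\varepsilon^{-\zeta})$. Making the first $k^2$ signs independent and uniform shows that 2.4.2 is sharp for them. By 3.2, their speed $(Ln)^{1/2-1/\zeta}$ cannot be replaced, uniformly in $P$, by a faster speed of either type.

3.4. INVARIANCE PRINCIPLES IN $C(S)$. — Let $S$ be a compact metric space with packing numbers $N(\varepsilon,S)$. As in [15, 6.4], take for $X$ the Lipschitz functions on $S$ and for $F$ the bounded Lipschitz norm. Let $\mathscr F$ consist of the evaluations at a countable dense set.

If $N(\varepsilon,S)=O(\varepsilon^{-D})$, with $D>2+4/\delta$ and $P(F^{2+\delta})<\infty$, then 2.4.1 and 3.1 give the strong speed $n^{-1/D}$ in the Jain–Marcus theorem.

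Conversely, let $D>6$, and suppose that the weak speed $n^{-1/D}$ holds uniformly over the laws on $\{F\le1\}$. Then $N(\varepsilon,S)=O(\varepsilon^{-D})$. Indeed, on $N$ points that are $\varepsilon$-separated, $\varepsilon\le1$, every choice of values $\pm\varepsilon/4$ extends to an element of $\{F\le1\}$. If $Q$ is uniform on these $2^N$ functions, the values of $W_Q$ at the $N$ points are independent. Since $\Pr(|g|\le1/5)<1/e$, we get $s_1(N,\mathscr F)\ge\varepsilon/20$, and 3.2 concludes.

## 4. COUPLING BY PARTIAL COLORINGS

In this section $a$ is of type *a)*. Let $T$ be a closed subset, containing $0$, of the unit ball of a finite dimensional normed space. We assume that
$$\Pr\Big(\Big\|\sum_{i\le m}g_iy_i\Big\|\le A\sqrt m\,a(k)\Big)\ge e^{-k}\qquad(m\ge1,\ y_i\in T,\ k>0).\tag{4.0}$$

Fix $\tau\in\,]1/3,1/2-\alpha[$ and $q\ge1$, and put $b(t)=\sqrt t\,a(t)+q\,t^\tau$ for $t\ge1$. Then $b(t)/t^\tau$ is nondecreasing, $b(t)/t$ is nonincreasing, and $b(4t)\le2^{1-c}b(t)$. Constants may now depend on $\tau$, but not on $q$ or on the space.

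Let $d_q(Z,Z')$ be the infimum of $(E\|Z-Z'\|^q)^{1/q}$ over the couplings of the two laws.

4.1. PROPOSITION. — *Let $\pi$ be a measure on $T$ with finite mass $\lambda$. Let $Z_\pi$ be the centered sum of the points of a Poisson process with intensity $\pi$, and $G_\pi$ the centered gaussian vector with the same covariance. Then*
$$d_q(Z_\pi,G_\pi)\le K\,b(\lambda+q).$$

*Description of the method.* — We compare sums $\sum c_iy_i$ with the same vectors and different laws for the integer coefficients. A partial coloring reduces the comparison of laws with three common moments to that of laws with two common moments, on far fewer terms. A dilation gives a reduction in the opposite direction. Together the two reductions form a contraction.

Let $\mu,\mu'$ be finitely supported laws on $\mathbb Z$, and let $(c_i)$, $(c_i')$ be samples from them. Put
$$D_m(\mu,\mu')=\sup_{y_i\in T}\ d_q\Big(\sum_{i\le m}c_iy_i,\ \sum_{i\le m}c_i'y_i\Big),\qquad[\mu,\mu']=\max_{1\le m\le m_1}\frac{D_m(\mu,\mu')}{b(m)}.$$
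The integer $m_1$ only serves to make $[\mu,\mu']$ finite, and no constant will depend on it. Note that $D_m$ is nondecreasing in $m$. The bracket satisfies the triangle inequality and is invariant under a common translation of the two laws.

Let $e_r$ and $o_r$ be the binomial law $B(r,1/2)$ conditioned to be even and to be odd. Put $M_r=[e_r,o_r]$.

4.2. LEMMA. — *1°) Let $m\le m_1$, and let $N\in\{0,\dots,m\}$ be random with $\|N\|_q\le\theta m+Cq$. Then*
$$\|D_N(\mu,\mu')\|_q\le\big(2\theta^\tau[\mu,\mu']+K(C,\mu,\mu')\big)\,b(m).$$
*2°) Let $\kappa=\theta\mu+(1-\theta)\rho$ and $\kappa'=\theta\mu'+(1-\theta)\rho$, where $\rho$ is a finitely supported law on $\mathbb Z$. Then*
$$[\kappa,\kappa']\le[\mu,\mu']\qquad\text{and}\qquad[\kappa,\kappa']\le4\theta^\tau[\mu,\mu']+K(\mu,\mu').$$

*Proof.* — If $Cq\le\theta m$, use $D_N\le[\mu,\mu'](N/m)^\tau b(m)$ and Jensen's inequality. Otherwise use the trivial bound $D_N\le K(\mu,\mu')N$, together with $\|N\|_q\le2Cq\le2Cb(m)$.

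For 2°), draw from $\rho$ at the same indices in both sums, with the same values. This gives $D_m(\kappa,\kappa')\le\|D_N(\mu,\mu')\|_q$, where $N$ has law $B(m,\theta)$. Finally $N\le m$, and $Ee^{N}\le e^{2\theta m}$ implies $\|N\|_q\le2\theta m+q$. ∎

4.3. LEMMA. — *Suppose that $\mu,\mu'$ have the same moments up to order $r-1$, and that the union of their supports is an interval $I$ of $\mathbb Z$. Then $[\mu,\mu']\le K(\mu,\mu',r)(1+M_r)$.*

*Proof.* — Put $\rho=(\mu+\mu')/2$. By symmetry it suffices to bound $[\mu,\rho]$. Choose $\theta$ with $4\theta^\tau=1/2$ and put $\kappa_0=(1-\theta)\mu+\theta\rho$. Lemma 4.2 gives
$$[\mu,\kappa_0]\le\tfrac12[\mu,\rho]+K(\mu,\mu').$$

The generating function of $\rho-\kappa_0$ is divisible by $(1-z)^r$, and that of $e_r-o_r$ is $2^{1-r}(1-z)^r$. Hence $\rho-\kappa_0=\sum_lt_l\Delta_l$, where the $\Delta_l$ are translates of $e_r-o_r$ supported in $I$.

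Starting from $\kappa_0$, add the terms $t_l\Delta_l/J$ one at a time, and repeat the cycle $J$ times. This leads to $\rho$ and stays within $O(1/J)$ of the segment joining $\kappa_0$ to $\rho$. Both of these laws are positive on $I$. So for a large $J=J(\mu,\mu',r)$ all the intermediate measures are probability laws.

Since $e_r$ and $o_r$ have disjoint supports, two consecutive laws are of the form considered in 4.2.2°), the differing components being a common translate of $e_r$ and $o_r$. Each step therefore costs at most $M_r$. We obtain $[\mu,\rho]\le\frac12[\mu,\rho]+K(\mu,\mu',r)(1+M_r)$. ∎

The next lemma rests on the pigeonhole argument of discrepancy theory (Spencer [20]), in the gaussian form given by Giannopoulos [8].

4.4. LEMMA. — *For every $\varepsilon\in\,]0,1[$, we have $M_4\le K(\varepsilon)+4\varepsilon^\tau M_3$.*

*Proof.* — Fix $m\le m_1$ and $y_1,\dots,y_m\in T$. Put $\eta=\varepsilon^2/6$ and
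$$B=\Big\{z\in\mathbb R^m:\Big\|\sum z_iy_i\Big\|\le A\sqrt m\,a(\eta m)\Big\}.$$
Call $\xi,\xi'\in\{0,1\}^m$ *partners* if they agree in at most $\varepsilon m$ coordinates and $\xi-\xi'\in\sqrt{2/\eta}\,B$. Partners are distinct, and they satisfy $\|\sum(\xi_i-\xi_i')y_i\|\le K(\varepsilon)b(m)$.

*Every subset $U$ of the cube with density greater than $e^{-\eta m}$ contains two partners.* By 4.0 and 2.2.1, each set $B+\sqrt{2\eta}\,\xi$ has gaussian measure at least $e^{-2\eta m}$. So some point belongs to these sets for all $\xi$ in a subset $V\subset U$ of density greater than $e^{-3\eta m}=e^{-\varepsilon^2m/2}$. Differences of points of $V$ lie in $\sqrt{2/\eta}\,B$.

By the bounded differences inequality, two subsets of the cube at Hamming distance $h$ have densities whose product is at most $e^{-h^2/m}$. Hence $V$ is within distance $\varepsilon m$ of its antipodal set. This proves the claim.

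Take a maximal collection of disjoint pairs of partners. Let $\xi$ be uniform on the cube. Let $\xi'$ be its mate in the collection if it has one, and $\xi'=\xi$ otherwise. Then $\xi'$ is also uniform. By the claim, the number $N$ of coordinates where $\xi$ and $\xi'$ agree satisfies
$$\|N\|_q\le\varepsilon m+me^{-\eta m/q}\le\varepsilon m+q/\eta.$$

Given $\xi$, let the $u_i$ be independent, with law $e_3$ if $\xi_i=0$ and $o_3$ if $\xi_i=1$. Let the $u_i'$ be independent, with law $o_3$ if $\xi_i'=0$ and $e_3$ if $\xi_i'=1$. Then $(\xi_i+u_i)$ is a sample from $e_4$, and $(\xi_i'+u_i')$ is a sample from $o_4$.

Where $\xi_i\ne\xi_i'$ the two conditional laws coincide, and we take $u_i=u_i'$. The other indices form two groups, according to the value of $\xi_i$. Each group can be coupled at conditional cost $D_N(e_3,o_3)$. Therefore
$$D_m(e_4,o_4)\le K(\varepsilon)b(m)+2\|D_N(e_3,o_3)\|_q,$$
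and 4.2.1°) concludes. ∎

4.5. LEMMA. — $M_3\le K$.

*Proof.* — The laws $e_3$ and $o_3$ have mean $3/2$ and variance $3/4$. Let $s\ge3$ be odd, and let $e^{(s)},o^{(s)}$ be their dilates by the factor $s$ about $3/2$. These are laws on the integer interval $I$ with endpoints $(3\pm3s)/2$, and $[e^{(s)},o^{(s)}]=sM_3$.

Choose a law $\rho$ with support $I$, symmetric about $3/2$, with variance $\frac34(1-s^{-1})/(1-s^{-3})$. This is possible because that number lies strictly between the extreme values $1/4$ and $9s^2/4$. Put
$$\kappa=s^{-3}e^{(s)}+(1-s^{-3})\rho,\qquad\kappa'=s^{-3}o^{(s)}+(1-s^{-3})\rho.$$
Then $\kappa$ has the same first three moments as $e_3$, and $\kappa'$ the same as $o_3$. Lemmas 4.3 and 4.2 give
$$M_3\le[e_3,\kappa]+[\kappa,\kappa']+[\kappa',o_3]\le K(s)(1+M_4)+4s^{1-3\tau}M_3 .$$

Since $\tau>1/3$, we can fix $s$ with $4s^{1-3\tau}\le1/4$. We then apply lemma 4.4 with $\varepsilon$ so small that $4K(s)\varepsilon^\tau\le1/4$. This yields $M_3\le K+M_3/2$. ∎

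*Comment.* — The condition $\tau>1/3$ in this proof is the source of the restriction $\alpha<1/6$.

*Proof of proposition 4.1.* — Let $\Sigma_j^\pm$ be the sums of the points of two independent Poisson processes with intensities $\frac12(4^j\pm2^j)\pi$. Put $Z_j=2^{-j}(\Sigma_j^+-\Sigma_j^-)$. All the $Z_j$ have the same mean and the same covariance. After centering, $Z_0$ is $Z_\pi$, and $Z_j$ converges in law to $G_\pi$.

Let $y_1,\dots,y_N$ be the points of a Poisson process with intensity $8\cdot4^j\pi$. Both $2^{j+1}Z_j$ and $2^{j+1}Z_{j+1}$ can be represented as $\sum_{i\le N}c_iy_i$. The coefficient laws are respectively
$$\mu_j(\pm2)=\frac{1\pm2^{-j}}{16},\qquad\mu_j'(\pm1)=\frac{2\pm2^{-j}}8,$$
with the remaining mass at $0$.

The pair $(\mu_j,\mu_j')$ is the mixture of $(\mu_0,\mu_0')$ and $(\mu_\infty,\mu_\infty')$ with weights $2^{-j}$ and $1-2^{-j}$. These two pairs satisfy the hypotheses of lemma 4.3 with $r=3$. By lemmas 4.2 and 4.5, and since $m_1$ is arbitrary, $D_m(\mu_j,\mu_j')\le Kb(m)$ for all $j$ and all $m\ge1$.

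Put $t=4^j(\lambda+q)$. Then $\|N\|_q\le16t$, and $b(m)\le(1+m/t)b(t)$. Conditioning on the points gives
$$d_q(Z_j,Z_{j+1})\le K2^{-j}b(t)\le K2^{-cj}b(\lambda+q).$$
We sum over $j$ and use the lower semicontinuity of $d_q$. ∎

## 5. PROOF OF THE DIRECT THEOREM

Put $p=2+\delta$.

*Reductions.* — Statement 2°) follows from 1°). Apply 1°) independently on the blocks $]2^i,2^{i+1}]$ and use the Borel–Cantelli lemma. By 2.1.1, $\sum_{2^i\le n}2^{i/2}a(2^i)\le K\sqrt n\,a(n)$.

For 1°) it is enough to construct a joint law of the two processes. The lemmas of Berkes–Philipp and of Skorohod [15, 5.7 and 5.8] allow us to glue couplings and to transfer them to $\Omega$.

We may take $\mathscr F$ finite. Indeed, couplings built for finite subclasses increasing to $\mathscr F$ extend to laws on $(\mathbb R^{\mathscr F})^{2n}$ with fixed marginals. These laws are tight, and any limit point satisfies 3.1.1.

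Finally, replace $f$ by $f-P(f)$ and $F$ by $F+1$. This changes $\|W_Q\|_{\mathscr F}$ by at most $|W_Q(1)|$, so (S) is preserved, by 2.2.2 and 2.2.4. We may thus assume
$$P(f)=0\ \text{ on }\mathscr F,\qquad F\ge1,\qquad P(F^p)\le8.$$

*Under assumption a).* — Choose $\tau\in\,]1/p,1/2-\alpha[$ and $q=Ln$. We apply section 4 in $\ell^\infty(\mathscr F\times\{1,\dots,n\})$. Let $T$ be the closure of the set of vectors
$$(f,l)\mapsto u f(x)1_{l\ge t},\qquad |u|F(x)\le1,\quad 1\le t\le n.$$
Condition 4.0 follows from 2.2.4 and lemma 2.4, after ordering the vectors by $t$.

Let $2^J$ be the least power of $2$ with $2^J\ge n^\tau$. Put $\bar X_j=\delta_{x_j}1_{F(x_j)\le2^J}$, with partial sums $\bar S_l$. Let $N(\cdot)$ be an independent standard Poisson process, and put
$$Z=\big(\bar S_{N(l)}-l\,E\bar X_1\big)_{l\le n}.$$

Sort the observations according to the shells $2^{j-1}<F\le2^j$, $0\le j\le J$. This writes $Z$ as a sum of independent vectors $2^jZ_{\pi_j}$, where $\pi_j$ is a measure on $T$ of mass at most $Kn2^{-jp}$. Let $G$ be the centered gaussian vector with the covariance of $Z$. Proposition 4.1 gives
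$$d_q(Z,G)\le K\sum_{j\le J}2^j\big(2^{-jp\tau}b(n)+q^2\big)\le K\big(b(n)+q^2n^\tau\big)\le K\sqrt n\,a(n).$$
We have used $p\tau>1$ and $\sqrt n\,a(n)\ge n^{1/2-\alpha}$. By Markov's inequality, some coupling satisfies $\|Z-G\|\le K\sqrt n\,a(n)$ outside an event of probability $e^{-q}\le1/n$.

Four errors remain.

— *Truncation.* The probability that $F(x_j)>2^J$ for some $j\le n$ is at most $8n^{1-p\tau}$.

— *Centering.* We have $n\|E\bar X_1\|_{\mathscr F}\le nP(F1_{F>2^J})\le8n^\tau$.

— *Change of time.* By Kolmogorov's inequality, $\max_{l\le n}|N(l)-l|\le n^{2/3}$ outside an event of probability $n^{-1/3}$. By symmetrization and 2.2.4, a centered sum of at most $n^{2/3}$ terms $\bar X_j$ has mean norm at most $Kn^{1/3}$. The $L^q$ norm of a sum of independent centered vectors is at most $Kq$ times the sum of its mean norm and a uniform bound on its terms [13, theorem 6.20]. Here this gives $Kqn^\tau$. There are at most $4n^2$ such sums over intervals of $[1,2n]$, and $(4n^2)^{1/q}\le K$. So their maximum has mean at most $Kqn^\tau$.

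— *Missing covariance.* Add to $G$ an independent gaussian random walk whose steps have covariance $P(ff'1_{F>2^J})$. The result is the sequence of partial sums of $n$ independent bridges. By 2.2.4 and Lévy's inequality, the added walk has mean norm at most $K(nP(F^21_{F>2^J}))^{1/2}\le Kn^\tau$.

Since $\tau<1/2-\alpha$, Markov's inequality now gives 3.1.1.

*Oscillations.* — The following lemma serves both here and in section 6. Let $\mathscr G_\sigma$ be the set of differences $h=f-f'$ of elements of $\mathscr F$ with $P(h^2)\le\sigma^2$. Put $\hat\sigma^2=\sup_{h\in\mathscr G_\sigma}P_n(h^2)$.

5.1. LEMMA. — *Assume $P(F^p)\le8$, and $E\|W_Q\|_{\mathscr F}\le AQ(F^2)^{1/2}$ for all $Q\in\mathscr A(X)$. Then*
$$E\hat\sigma^2\le\sigma^2+Kn^{-\delta/4}.$$
*Assume moreover that $k\ge1$ and that $\Pr(\|W_Q\|_{\mathscr F}\le rQ(F^2)^{1/2})\ge e^{-k}$ for every law $Q$ supported by at most $n$ points. Then*
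$$E\max_{l\le n}\Big\|\sum_{j\le l}X_j\Big\|_{\mathscr G_\sigma}\le K\sqrt n\,\big(r+\sqrt k\,(\sigma+n^{-\delta/8})\big).$$

*Proof.* — By symmetrization and the contraction principle,
$$E\sup_h\big|(P_n-P)(h^21_{F\le n^{1/4}})\big|\le Kn^{1/4}n^{-1/2}.$$
The set $\{F>n^{1/4}\}$ contributes at most $4P(F^21_{F>n^{1/4}})\le32n^{-\delta/4}$. This proves the first bound.

By gaussian symmetrization and Lévy's inequality, the second expectation is at most $K\sqrt n\,E\|W_{P_n}\|_{\mathscr G_\sigma}$. We apply 2.3.2°) conditionally on the sample. ∎

*Under assumption b).* — Put $k=n^{\delta/20}$ and $\sigma=1/k$. Then $a(k)\le Ka(n)$. Recall also that $a(n)\ge c(Ln)^{-K}$.

Let $\mathscr F'$ be a maximal $\sigma$-separated subset of $\mathscr F$ in $L^2(P)$. Sudakov's minoration gives $\log|\mathscr F'|\le Kk^2$. Moreover $\|\cdot\|_{\mathscr F}\le\|\cdot\|_{\mathscr F'}+\|\cdot\|_{\mathscr G_\sigma}$.

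*Control over $\mathscr G_\sigma$.* By lemmas 2.4 and 2.3, all the gaussian partial sums are at most $K\sqrt n\,a(n)$ on $\mathscr G_\sigma$, outside an event of probability $e^{-k}$.

The maximum in lemma 5.1 has mean at most $K\sqrt n\,a(n)$. Let $(x_j')$ be an independent copy of the sample. By the Efron–Stein inequality, the variance of this maximum is at most
$$E\sup_{h\in\mathscr G_\sigma}\sum_{j\le n}\big(h(x_j)-h(x_j')\big)^2\le4nE\hat\sigma^2\le Kn^{1-c}.$$
So it exceeds $K\sqrt n\,a(n)$ with probability at most $Kn^{-c}$.

*Coupling over $\mathscr F'$.* Let $S$ and $G$ be the empirical and gaussian partial sum processes, seen in $\ell^\infty(I)$ with $I=\mathscr F'\times\{1,\dots,n\}$. Lemmas 2.4 and 2.3 provide $r=K\sqrt n\,a(n)$ and a set $U$ of at most $e^{5k}$ points such that $\Pr(\operatorname{dist}(G,U)>r)\le e^{-k}$.

Let $B$ be a closed set, and let $U_B$ be the set of points of $U$ within distance $r$ of $B$. If $U_B$ is empty, then $\Pr(G\in B)\le e^{-k}$. Otherwise we smooth the distance to $U_B$, as is done for a single maximum in [6]. Put $\beta=Kk^2/r$ and
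$$H(z)=\frac1\beta\log\sum_{i\in I}2\cosh(\beta z_i),\qquad\Psi(z)=-\frac1\beta\log\sum_{u\in U_B}e^{-\beta H(z-u)}.$$
For $K$ large enough, $|\Psi-\operatorname{dist}(\cdot,U_B)|\le r$.

Let $\chi$ be a fixed smooth function with values in $[0,1]$, equal to $1$ on $]-\infty,2]$ and to $0$ on $[3,\infty[$. Put $\varphi=\chi(\Psi/r)$. Then $\varphi=1$ within distance $r$ of $U_B$, and $\varphi=0$ beyond distance $4r$.

For $j\le3$, the $j$-th derivative of $z\mapsto\beta^{-1}\log\sum_i e^{\beta z_i}$ has norm at most $K\beta^{j-1}$ as a multilinear form on $\ell^\infty$, in any dimension. By the chain rule, the $j$-th derivative of $\varphi$ has norm at most $K\beta^j$. The second order Taylor remainder of $\varphi$, for an increment $z$, is therefore at most $K\min(\beta^2\|z\|^2,\beta^3\|z\|^3)\le K(\beta\|z\|)^p$.

Replacing the summands one at a time, and using 2.2.4 for the gaussian ones, we get
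$$|E\varphi(S)-E\varphi(G)|\le Kn\beta^p\le Kk^6a(n)^{-3}n^{-\delta/2}\le Kn^{-c}.$$
Hence, for every closed $B$,
$$\Pr(G\in B)\le e^{-k}+E\varphi(G)\le\Pr(\operatorname{dist}(S,B)\le5r)+Kn^{-c}.$$
Strassen's theorem [21] gives a coupling with $\Pr(\|S-G\|>5r)\le Kn^{-c}$. Together with the control over $\mathscr G_\sigma$, this proves 3.1.1. ∎

## 6. PROOF OF THE CONVERSE

We prove theorem 3.2. Theorem 3.1 with $\delta=1$ gives *iii)* ⇒ *ii)*, and proposition 2.5 gives *iv)* ⇒ *iii)*.

Statement *ii)* gives *i)* for all $n$ from some $n_0$ on. Since $\|\nu_n\|_{\mathscr F}\le2\sqrt n$, the case $n=n_0$ bounds $\|G_P\|_{\mathscr F}$ by a constant with probability $3/4$. This settles the smaller values of $n$.

From now on we assume *i)*.

*Under assumption a).* — We prove *iv)*. Put $w(u)=a(u)/\sqrt u$ for $u>0$.

Recall that $\mathscr K$ *$t$-shatters* points $z_1,\dots,z_N$ if there are levels $h_i$ with the following property: for every $J\subset\{1,\dots,N\}$, some $f\in\mathscr K$ satisfies $f(z_i)\ge h_i+t$ on $J$ and $f(z_i)\le h_i$ off $J$.

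Suppose that this is the case. Half the difference of the functions attached to $J$ and to its complement belongs to $\mathscr K$. So every signed measure $\mu$ on these points satisfies
$$\|\mu\|_{\mathscr F}\ge\frac t2\sum_i|\mu(\{z_i\})|.$$

Let $N\ge2$, let $P$ be uniform on the $z_i$, and take $n=N$. The masses of $\sqrt N\,\nu_N$ are integers. The process $\sqrt N\,G_P$ is given by the masses $g_i-\bar g$, where the $g_i$ are independent standard normal variables with average $\bar g$. With probability greater than $1/2$,
$$\sum_i\operatorname{dist}(g_i-\bar g,\mathbb Z)\ge cN.$$
This follows from the law of large numbers for large $N$, and from the absence of atoms for each of the remaining values.

Comparing with *i)*, we get $t\le Kw(N)$. This is also true for $N=1$, since $t\le2$.

So $\mathscr K$ $t$-shatters at most $v(t)=w^{-1}(t/K)$ points. The function $v$ is decreasing, and $v(3t)\le v(t)/2$ because $uw(u)$ is nondecreasing. For such a majorant, the theorem of Rudelson and Vershynin [19] states that
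$$\log N_1^{(2)}(t,\mathscr K)\le C\,v(t/C),$$
with $C$ universal. By 2.1.1 this is (E).

*Under assumption b).* — We prove *iii)*. Taking $n=1$ in *i)* shows that $E\|W_Q\|_{\mathscr F}\le K$ for all $Q\in\mathscr A(X)$.

*Laws with few atoms.* If $P$ is supported by at most $N$ points, then $\nu_n$ takes at most $N^n$ values. By *i)*, some ball of radius $Aa(n)$ contains $G_P$ with probability at least $\frac34N^{-n}$. By Anderson's inequality, so does the centered ball. Adding the independent term $gP$, we obtain
$$\Pr\big(\|W_P\|_{\mathscr F}\le Ka(n)\big)\ge e^{-Kn\,LN}.\tag{6.1}$$

*Oscillations for a general law.* Let $Q\in\mathscr A(X)$, $\sigma=n^{-2}$ and $N=n^{16}$, and define $\mathscr G_\sigma$ relative to $Q$. Apply lemma 5.1 to a sample of size $N$ from $Q$, with $\delta=1$. By 6.1 we may take $r=Ka(n)$ and $k=Kn^2$. This gives
$$E\|\nu_N\|_{\mathscr G_\sigma}\le K\big(a(n)+1/n\big)\le Ka(n).$$
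Now use *i)* at sample size $N$, Markov's inequality, and the bound $|Q(h)|\le\sigma$ on $\mathscr G_\sigma$. We get
$$\Pr\big(\|W_Q\|_{\mathscr G_\sigma}\le Ka(n)\big)\ge1/4.\tag{6.2}$$

*The net.* Let $\mathscr F'$ be a maximal $\sigma$-separated subset of $\mathscr F$ in $L^2(Q)$. By Sudakov's minoration, $\log|\mathscr F'|\le Kn^4$. By Carathéodory's theorem, some law $P$ supported by at most $|\mathscr F'|^2+1$ points satisfies $P(ff')=Q(ff')$ on $\mathscr F'$. Then 6.1 gives
$$\Pr\big(\|W_Q\|_{\mathscr F'}\le Ka(n)\big)\ge e^{-Kn^5}.\tag{6.3}$$

By 2.2.2, inequalities 6.2 and 6.3 yield $s_1(Kn^5,\mathscr F)\le Ka(n)$ for every $n$. For large $k$, let $n$ be the greatest integer with $Kn^5\le k$. Then $k\le n^8$, so
$$s_1(k,\mathscr F)\le Ka(n)\le Ka(n^8)\le Ka(k).$$
The bounded values of $k$ are covered by $E\|W_Q\|_{\mathscr F}\le K$. This proves *iii)*. ∎

## REFERENCES

[1] S. ARTSTEIN, V. MILMAN, S. J. SZAREK, Duality of metric entropy. *Ann. of Math.*, t. **159**, 2004, p. 1313-1328.

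[2] J. BECK, Lower bounds on the approximation of the multivariate empirical process. *Z. Wahrsch. Verw. Geb.*, t. **70**, 1985, p. 289-306.

[3] P. BERTHET, D. M. MASON, Revisiting two strong approximation results of Dudley and Philipp. *IMS Lecture Notes Monogr. Ser.*, t. **51**, 2006, p. 155-172.

[4] M. D. CATTANEO, R. P. MASINI, W. G. UNDERWOOD, *Higher-order Yurinskii coupling*, 2026, arXiv:2611.41795.

[5] M. D. CATTANEO, R. R. YU, *Strong approximations for empirical processes indexed by Lipschitz functions*, 2024, arXiv:2406.04191.

[6] V. CHERNOZHUKOV, D. CHETVERIKOV, K. KATO, Gaussian approximation of suprema of empirical processes. *Ann. Statist.*, t. **42**, 2014, p. 1564-1597.

[7] R. M. DUDLEY, W. PHILIPP, Invariance principles for sums of Banach space valued random elements and empirical processes. *Z. Wahrsch. Verw. Geb.*, t. **62**, 1983, p. 509-552.

[8] A. A. GIANNOPOULOS, On some vector balancing problems. *Studia Math.*, t. **122**, 1997, p. 225-234.

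[9] E. GINÉ, J. ZINN, Gaussian characterization of uniform Donsker classes of functions. *Ann. Probab.*, t. **19**, 1991, p. 758-782.

[10] V. I. KOLTCHINSKII, Komlós-Major-Tusnády approximation for the general empirical process and Haar expansions of classes of functions. *J. Theoret. Probab.*, t. **7**, 1994, p. 73-118.

[11] J. KUELBS, W. V. LI, Metric entropy and the small ball problem for Gaussian measures. *J. Funct. Anal.*, t. **116**, 1993, p. 133-157.

[12] M. LEDOUX, Isoperimetry and Gaussian analysis. *Lecture Notes in Math.*, t. **1648**, 1996, p. 165-294.

[13] M. LEDOUX, M. TALAGRAND, *Probability in Banach spaces*. Springer, 1991.

[14] W. V. LI, W. LINDE, Approximation, metric entropy and small ball estimates for Gaussian measures. *Ann. Probab.*, t. **27**, 1999, p. 1556-1578.

[15] P. MASSART, Rates of convergence in the central limit theorem for empirical processes. *Ann. Inst. H. Poincaré Probab. Statist.*, t. **22**, 1986, p. 381-423.

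[16] P. MASSART, Strong approximation for multivariate empirical and related processes, via KMT constructions. *Ann. Probab.*, t. **17**, 1989, p. 266-291.

[17] E. RIO, Local invariance principles and their application to density estimation. *Probab. Theory Related Fields*, t. **98**, 1994, p. 21-45.

[18] T. ROYEN, A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.*, t. **48**, 2014, p. 139-145.

[19] M. RUDELSON, R. VERSHYNIN, Combinatorics of random processes and sections of convex bodies. *Ann. of Math.*, t. **164**, 2006, p. 603-648.

[20] J. SPENCER, Six standard deviations suffice. *Trans. Amer. Math. Soc.*, t. **289**, 1985, p. 679-706.

[21] V. STRASSEN, The existence of probability measures with given marginals. *Ann. Math. Statist.*, t. **36**, 1965, p. 423-439.

[22] M. TALAGRAND, New Gaussian estimates for enlarged balls. *Geom. Funct. Anal.*, t. **3**, 1993, p. 502-526.

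[23] *The positivity barrier in empirical-to-Gaussian approximation*, 2026, arXiv:2612.19842.
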